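# Scaling Laws for Consecutive Erasures in Modular Opacity Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit functions enforce opacity by inserting and erasing events, under a bound on consecutive erasures. This paper studies how the least feasible bound κ depends on the number n of components. We consider current-state opacity, observable shared events, and an intruder unaware of the edit function. Insertions are unrestricted and do not reset the erasure count. For components without shared events, κ is determined by a Kraft inequality on one integer per component, up to a factor depending only on the size of the local observers. Local edit functions that read one common counter attain this estimate. For n copies of fixed templates synchronizing on global events, one finite game decides whether κ is bounded in n. If so, the game yields edit functions for all n that are optimal for large n. If not, κ is at least of the order of a positive power of n. When the number of synchronizations per execution is bounded, κ is eventually constant, eventually infinite, or Θ(n^{1/d}) for a computable integer d. An example with κ = Θ(n^{2/3}) shows that this hypothesis cannot be dropped.

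## I. INTRODUCTION

A discrete event system is opaque when an observer who knows its model can never be certain that a secret state has been reached. Verification and enforcement of this property are surveyed in [1], which lists scalability among the open challenges. The complexity of verification for modular systems is studied in [2].

One way to enforce opacity is to alter the output of the system. Insertion functions [3] add fictitious events, and edit functions [4], [5] may also erase genuine ones. Extensions cover several intruders [6], joint design with a supervisor [7], and incomparable observations [8]. Since erasing everything would hide any secret, erasures have to be limited.

The closest work is that of Mohajerani, Ji and Lafortune [9]. They bound the number of consecutive erasures in a modular system, build a three-player observer for each abstracted component, and pass these structures and the bound to a modular supervisor synthesis procedure. Their method is sound, and they note that it can miss solutions. It treats one system and one bound at a time.

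The erasure constraint couples all components, even those with no event in common. This raises a question that comes before the choice of any synthesis algorithm: *which bounds remain feasible as the system grows, and can they be met without analyzing the large system?* In the setting of Section II, we prove the following about the least feasible bound κ.

1. Each component has a *depth* $d_i$, computable in polynomial time from its observer. If no events are shared, a feasible bound k satisfies $\sum_i (k+1)^{-d_i}<1$. Conversely, this inequality yields local edit functions whose bound exceeds $k+1$ by a factor depending only on the local observer sizes. The construction applies to any pattern of shared events if the depths are computed with those events left unedited (Theorem 1).
2. For n copies of fixed templates with editable global events, there is a sound and complete synthesis method for meeting one bound for all n. Either κ is eventually a finite constant, or $\kappa=\Omega(n^c)$ for some $c>0$, possibly with infinite values (Theorem 2).
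3. If the number of global events per execution is also bounded, then κ is eventually constant, eventually infinite, or $\Theta(n^{1/d})$ for a computable integer d (Theorem 3). Every d occurs, and the law fails for unbounded synchronization (Proposition 4).

To our knowledge, these are the first results on the growth of the erasure bound under composition. Several ideas come from elsewhere. The weights $(k+1)^{-d_i}$ are those of Kraft's inequality [10], and Spencer [11] used such weights in his tenure game. Games on supports and pigeonhole arguments on large populations are used by Bertrand et al. [12], who study neither editing nor an erasure constraint. Synthesis independent of the number of agents is also the goal of scalable supervisory control [13].

Section II gives the model, and Section III outlines the approach. Section IV develops the depth abstraction. Section V treats replicated systems, and Section VI concludes.

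## II. MODELING FORMALISM AND BACKGROUND

### A. Components, Observers and their Composition

A component $G_i$ is a nondeterministic finite automaton with observable alphabet $\Sigma_i$, an unobservable event τ, and a set of secret states. Components synchronize on common observable events and never on τ. A state of $\mathcal G=G_1\|\cdots\|G_n$ is secret if one of its coordinates is secret. An event is *shared* if it belongs to at least two alphabets.

The *observer* of $G_i$ is its subset automaton, with partial transition function δ. Deleting the estimates that contain only secret states gives the *desired observer*, with partial transition function $\delta_s$. We assume that the initial estimate is not deleted. The two automata generate prefix-closed languages $L_i$ and $L_{\mathrm{safe},i}$. By [9, Lemmas 1 and 2], the corresponding languages of $\mathcal G$ are

$$L=L_1\|\cdots\|L_n,\qquad L_{\mathrm{safe}}=L_{\mathrm{safe},1}\|\cdots\|L_{\mathrm{safe},n}.$$

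A *position* of $G_i$ is a pair $(x,y)$. Here x is an observer state, the *true estimate*, and y is a desired observer state, the *intruder's estimate*. Positions correspond to the Y states of the three-player observer of [5], [9]. The initial position is the pair of initial estimates.

### B. Edit Functions and the Erasure Constraint

**Definition 1.** For each $s\sigma\in L$, an *edit function* chooses a string u to insert. It then either *passes* σ and outputs $u\sigma$, or *erases* σ and outputs u. It is *privately safe* if its accumulated output always belongs to $L_{\mathrm{safe}}$.

**Definition 2.** A *burst* is a maximal sequence of consecutive events of a string of L that are all erased. An edit function satisfies $\Phi_k$ if every burst has length at most k. The *erasure bound* $\kappa(\mathcal G)$ is the least k for which a privately safe edit function satisfies $\Phi_k$, or ∞ if there is no such k.

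For a set Π of *protected* events, $\kappa_\Pi(\mathcal G)$ is defined in the same way, using edit functions that neither insert nor erase events of Π. Thus $\kappa=\kappa_\emptyset\le\kappa_\Pi$.

**Remark 1.** In Definition 2, only a genuine event that is passed ends a burst. The specification automaton of [9] also resets its count on an insertion. We depart from that convention because it makes the constraint vacuous whenever $L_{\mathrm{safe}}$ is infinite. Indeed, König's lemma then gives an infinite word with only safe prefixes. Inserting its next letter and erasing the genuine event at every step meets the bound 1, whatever events the system executes.

Call an edit function *relaxed* if a pass may output any string containing σ.

**Lemma 1.** If a privately safe relaxed edit function satisfies $\Phi_k$, then so does a privately safe edit function whose erasures output nothing.

*Proof:* Keep a buffer. On an erasure, append the intended output to it. On a pass with intended output $u\sigma v$, release the buffer followed by $u\sigma$, and store v. The same events are erased. The new output is a prefix of the old one and is therefore safe. ■

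## III. COMPOSITIONAL METHODOLOGY

The following example shows why the erasure bounds of the components do not simply add up.

**Example 1.** Let each of n independent components be a chain $0\to1\to\cdots\to d$, labeled by its own event, with state d secret. At least one of its d events must be erased.

Suppose each component has an edit function that sees only that component. The system can bring every component to the point just before an erasure, and then cause a burst of length n.

Coordination does better. For $d=2$, pass every b-th first event, counted over all components, and erase the other first events. A second event must be erased only if the first event of that component was passed. Bursts then have length at most $b+n/b$, which is $O(\sqrt n)$ for $b=\lceil\sqrt n\,\rceil$.

The edit function in the example ends a burst by putting one component in a worse position. This happens to a fraction $1/b$ of the components. If a component can be made worse $d-1$ times before erasure becomes unavoidable, about $n/b^{d-1}$ components reach that stage. This number balances b when $b=n^{1/d}$.

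Section IV defines the number of stages for an arbitrary component and proves that, without shared events, no edit function does substantially better. When shared events are edited, one insertion changes the intruder's estimate of many components. Section V handles this by working with the set of occupied positions.

## IV. DEPTH ABSTRACTION OF COMPONENTS

In this section, Π contains all shared events, and m is the largest number of positions of a component.

### A. Depth of a position

Fix a component $G_i$ with position set P. An event σ is *enabled* at $p=(x,y)$ if $\delta(x,\sigma)$ is defined. The *passes* of σ lead to the positions

$$(\delta(x,\sigma),\delta_s(y,u\sigma)),\qquad u\in(\Sigma_i\setminus\Pi)^*,$$

whenever these are defined. If $\sigma\notin\Pi$, its *erasure* leads to $(\delta(x,\sigma),y)$.

For $U,V\subseteq P$, let $\mathrm{Pre}(U,V)$ be the set of positions at which every enabled event has a pass into U or an erasure into V. We write μ and ν for least and greatest fixed points.

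**Definition 3.** Let $D_0=P$ and

$$D_1=\nu U.\,\mu V.\,\mathrm{Pre}(U,V),$$

$$D_{j+1}=\mu V.\,\nu U.\,\big[\mathrm{Pre}(U,V)\cap\mathrm{Pre}(D_j,\emptyset)\big]\qquad(j\ge1).$$

The *depth* of p is $\sup\{j: p\in D_j\}$. The depth $d_i$ of $G_i$ is that of its initial position.

Informally, from $D_1$ the edit function can avoid erasing forever. From $D_{j+1}$ it can manage with finitely many erasures, while always having a pass into $D_j$ as an alternative.

**Lemma 2.** The sets $D_j$ decrease, and their limit is $D_\infty=\nu U.\mathrm{Pre}(U,\emptyset)$. Finite depths are at most m. All depths are computable in time polynomial in m and $|\Sigma_i|$.

*Proof:* We have $D_2\subseteq\mathrm{Pre}(D_1,\emptyset)\subseteq D_1$. For $j\ge1$, the set $D_{j+1}$ is a fixed monotone function of $D_j$. Hence the sequence decreases and is constant from $j=m+1$ on. Its limit satisfies $D_\infty\subseteq\mathrm{Pre}(D_\infty,\emptyset)$. Conversely, any set $U\subseteq\mathrm{Pre}(U,\emptyset)$ lies in every $D_j$, by induction on j. Passes are computed by graph reachability, and each $D_j$ takes $O(m^2)$ evaluations of Pre. ■

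### B. Local edit functions with a common counter

Suppose that every $d_i\ge1$. If all depths are infinite, always passing into $D_\infty$ gives $\kappa_\Pi=0$. Otherwise, let d be the largest finite depth, and let q be the least positive integer such that

$$\sum_{i:\,d_i<\infty}q^{-d_i}<1. \tag{1}$$

Then $2\le q\le n+1$. Put $b=6mq$.

For finite $j\ge1$, the *j-rank* of $p\in D_j$ is the least t with $p\in V_t$, where $V_0=\emptyset$ and

$$V_t=\begin{cases}\mathrm{Pre}(D_1,V_{t-1}),&j=1,\\ \nu U.\,[\mathrm{Pre}(U,V_{t-1})\cap\mathrm{Pre}(D_{j-1},\emptyset)],&j\ge2.\end{cases}$$

Ranks lie between 1 and m.

Each component stores its position and a *level* j, initially $d_i$. Its position always lies in $D_j$. The only common information is the number c of erasures since the last pass. When one of its events occurs, the component acts as follows.

- **Level ∞.** Pass into $D_\infty$.
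- **Level 1.** Pass into $D_1$ if possible. Otherwise erase, which lowers the 1-rank.
- **Level $2\le j\le d$.** Pass into $D_j$ without increasing the j-rank, if possible. Otherwise, both an erasure that lowers the j-rank and a pass into $D_{j-1}$ exist. Erase if $c<(d-j+1)b$. If not, pass into $D_{j-1}$ and move to level $j-1$. We call this last step a *demotion*.

The existence of these moves follows from the equations for $V_t$.

**Proposition 1.** These rules define a privately safe edit function that does not edit Π and satisfies $\Phi_{6dmq}$.

*Proof:* Protected events have no erasure, so all participants in a shared event σ pass it. Their inserted strings contain only unshared events. We output these strings one after another, followed by σ. The projection of the total output on each $\Sigma_i$ is then the local output, which is safe.

Let $n_j$ be the number of components of depth j. Let $N_j$ be the number that have had level j so far. The ranks give two bounds:

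- A component erases fewer than m times *in total* while at a given level $j\ge2$.
- A component at level 1 erases fewer than m times *in one burst*.

We show by induction on the length of the execution that $N_1\le2q$. Initially $N_1=n_1<q$. Assume that the bound held before the current event.

Consider a demotion from level j, at or before the current event. It ends a burst of length at least $(d-j+1)b$. Components above level j erase only when $c<(d-j)b$, so the last b erasures of that burst come from levels at most j. At most $2mq$ of them come from level 1. Hence at least $4mq$ come from levels $2,\dots,j$. Different demotions end different bursts, so after the current event

$$N_{j-1}\le n_{j-1}+\frac{N_2+\cdots+N_j}{4q}\quad(2\le j\le d),\qquad N_d=n_d.$$

Put $Z=\sum_{j=1}^dN_jq^{-j}$. Using (1) and $q\ge2$, we obtain

$$Z<1+\frac14\sum_{i=2}^dN_i\sum_{j\ge i}q^{-j}\le1+\frac Z2.$$

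Thus $Z<2$ and $N_1<2q$, which completes the induction.

Once c reaches $(d-1)b$, only components at level 1 erase. Every burst therefore has length at most $(d-1)b+2mq\le6dmq$. ■

### C. A Kraft inequality

Now suppose that no events are shared. Fix any privately safe edit function that satisfies $\Phi_k$ and does not edit Π. It may use the entire global history.

In this subsection, we compute the intruder's estimate of a component from the output up to that component's last passed event. Its position then changes only on its own events, by a pass or an erasure in the sense of Section IV-A.

**Lemma 3.**

(i) No component ever has a position of depth 0.

(ii) Let $1\le j<\infty$, and suppose that $k+1$ components have positions of depth at most j. Then the execution can be extended, using only these components, until one of them has depth at most $j-1$.

*Proof:* (i) Let $U_0=P$ and $U_{t+1}=\mu V.\mathrm{Pre}(U_t,V)$. These sets decrease to $D_1$, and $U_{t+1}=\mathrm{Pre}(U_t,U_{t+1})$. At a position outside $U_{t+1}$, some enabled event has no pass into $U_t$ and no erasure into $U_{t+1}$. Execute such events repeatedly. Within $k+1$ steps one is passed, and the position is then outside $U_t$. Starting outside $D_1$, we would eventually leave $U_0=P$, which is impossible.

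(ii) For each of the components, now let $U_0=P$ and

$$U_{t+1}=\mathrm{Pre}(U_t,D_{j+1})\cap\mathrm{Pre}(D_j,\emptyset).$$

These sets decrease to $D_{j+1}$, and $U_1=\mathrm{Pre}(D_j,\emptyset)$. The *height* of $p\notin D_{j+1}$ is the least t with $p\notin U_t$. Each such p has an enabled event $\sigma_p$ with the following property:

- If p has height 1, no pass of $\sigma_p$ leads into $D_j$.
- If p has height $t\ge2$, every pass leads to a position of height less than t, and the erasure, if allowed, stays outside $D_{j+1}$.

Order the $k+1$ components by nonincreasing height. Execute their events $\sigma_p$ in this order, stopping at the first pass. A pass occurs by $\Phi_k$. If the passed component had height 1, we are done.

Otherwise it had height $t\ge2$, and all $k+1$ components remain outside their sets $D_{j+1}$. Components of height less than t have not moved, and at least one more component now has height less than t. So the vector that counts components of heights $1,2,\dots,m$ has increased lexicographically. There are finitely many such vectors, so repeating the procedure eventually gives a pass at height 1. ■

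**Theorem 1.** Let Π contain all shared events. Suppose that all depths are positive and at least one is finite, and let d and q be as above. Then

$$\kappa(\mathcal G)\le\kappa_\Pi(\mathcal G)\le6dmq.$$

Local edit functions with one common counter that meet this bound are computable in polynomial time from the local observers. If no events are shared, then

$$q-1\le\kappa_\Pi(\mathcal G)\le 6dmq .$$

If no events are shared and some depth is 0, then $\kappa_\Pi(\mathcal G)=\infty$.

*Proof:* The upper bound and the running time follow from Proposition 1 and Lemma 2. The last statement follows from Lemma 3(i).

For the lower bound, suppose that $\Phi_k$ is met. Form a pool of the components of finite depth, each labeled by its depth. Give label j the weight $(k+1)^{-j}$. Whenever $k+1$ members have the same label $j\ge1$, apply Lemma 3(ii) to them. Keep the resulting component with label $j-1$, and remove the other k from the pool.

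This operation preserves the total weight and lowers the sum of the labels. Each label remains an upper bound on the current depth, so label 0 never occurs by Lemma 3(i). The process ends with at most k members per label. Therefore

$$\sum_{i:\,d_i<\infty}(k+1)^{-d_i}\le\sum_{j=1}^dk(k+1)^{-j}<1,$$

and $k+1\ge q$. ■

For independent components, take $\Pi=\emptyset$. Theorem 1 then says that the list of depths determines κ up to a factor $O(m^2)$, however many components there are. Access to the whole global history improves on the common counter by at most this factor.

**Example 2.** The chain of Example 1 has depth d. Positions $(x,y)$ with $y<x$ lie in $D_\infty$, and the position $(d-j,d-j)$ has an erasure into this set. For $j\ge2$ it also has a pass to $(d-j+1,d-j+1)$. By induction it lies in $D_j$, so $(0,0)\in D_d$. Membership in $D_{d+1}$ would allow d passes in a row, which is unsafe. Hence $\kappa=\Theta(n^{1/d})$, whereas edit functions without the counter need the bound n.

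## V. FROM REPLICATED SYSTEMS TO FINITE GAMES

From now on every event may be edited. Fix templates $G_1,\dots,G_r$ and a set of *indexed* events, each belonging to exactly one template. The remaining observable events form the set Γ of *global* events.

The system $\mathcal G^n$ has n copies of each template. Each copy has its own version of the indexed events, and global events are not renamed. A template without indexed events has the effect of a single component on L and $L_{\mathrm{safe}}$, so it can model a coordinator. We write $\kappa(n)=\kappa(\mathcal G^n)$.

By adding self-loops, we may assume that every template has all of Γ in its alphabet. Let P now be the disjoint union of the position sets of the templates, and let $M=|P|$.

For $w\in\Gamma^*$, write $y\overset{w}{\Rightarrow}y'$ if $\delta_s(y,v)=y'$ for some string v whose projection on Γ is w. Write $y\overset{w,a}{\Rightarrow}y'$ if v can be chosen to contain the indexed event a. For a set S of positions, write $S\overset{w}{\Rightarrow}S'$ if $S'$ arises by replacing each $(x,y)\in S$ with one $(x,y')$ such that $y\overset{w}{\Rightarrow}y'$.

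Any safe continuation of the output moves all intruder's estimates along $\overset{w}{\Rightarrow}$ for a common w. Conversely, local strings with a common projection w can be merged into one output: in each gap between the letters of w, list the indexed pieces of all copies in turn.

### A. The support game

**Definition 4.** The *support game* is played on sets $S\subseteq P$. It starts at the set $S_0$ of initial positions. The system issues challenges of two kinds, and the editor must answer each one.

1. The challenge is a global event γ enabled at every position of S. Put $S\gamma=\{(\delta(x,\gamma),y):(x,y)\in S\}$. The editor may *erase* and move to $S\gamma$. It may also *pass* and move to any $S'$ such that $S\gamma\overset{w}{\Rightarrow}S'$ for some w containing γ.
2. The challenge consists of $p=(x,y)\in S$, an indexed event a enabled at p, and a set $T\in\{S,S\setminus\{p\}\}$. The editor must *pass*. It moves to $T'\cup\{(\delta(x,a),y')\}$, where $T\overset{w}{\Rightarrow}T'$ and $y\overset{w,a}{\Rightarrow}y'$ for some w.

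Let $\kappa_\infty$ be the least k for which the editor can answer all challenges without making $k+1$ consecutive erasures, or ∞ if there is no such k.

**Theorem 2.** The value $\kappa_\infty$, and an optimal strategy if it is finite, are computable in time exponential in the size of the template observers. Moreover:

(i) $\kappa(n)\le\kappa_\infty$ for all $n\ge1$, by edit functions obtained from this one strategy.

(ii) If $\kappa(n)\le k<\infty$ for some $n\ge(2M(k+1))^{2^M}$, then $\kappa_\infty\le k$.

Consequently, if $\kappa_\infty<\infty$, then $\kappa(n)=\kappa_\infty$ for all large n. Otherwise $\kappa(n)>n^{1/2^M}/(2M)-1$ for all n.

*Proof:* The available answers are found by reachability in a product of at most $M+1$ desired observers, with a flag recording the event to be passed. If $\kappa_\infty<\infty$, the editor can ensure infinitely many passes in every infinite play. This is a Büchi condition, so a memoryless strategy also ensures it [14]. Under that strategy no set repeats within a burst, so $\kappa_\infty<2^M$. Each $k<2^M$ is tested by a safety game on pairs consisting of a set and an erasure count.

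(i) Keep S equal to the set of positions occupied by the copies. A global event is a challenge of the first kind. An indexed event of a copy at p is a challenge of the second kind, where T is the set of positions of the other copies. To realize a pass, move each copy as the answer prescribes and merge the local strings. This gives a privately safe relaxed edit function, and Lemma 1 applies.

(ii) Consider the family of sets from which the editor, starting with count 0, can respect the bound k until it has made h passes. These families decrease with h, and each is determined by the previous one. They are therefore constant from $H=2^M$ on, and the editor wins from every set in the limit. It suffices to answer from $S_0$ until H passes have been made.

Fix a privately safe edit function f for $\mathcal G^n$ that satisfies $\Phi_k$ and outputs nothing on erasures. Put $\lambda=2M(k+1)$. Say that an execution *h-represents* S if the copies can be partitioned into classes indexed by S such that:

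- every copy in class $(x,y)$ has true estimate x;
- at least $\lambda^h$ of these copies, the *witnesses*, have intruder's estimate y.

The empty execution H-represents $S_0$. Suppose that an execution h-represents S, with $h\ge1$. We extend it to answer a challenge, merging classes whenever their indices coincide.

*Global event γ.* This event is enabled in $\mathcal G^n$, so execute it. If f erases it, the execution h-represents $S\gamma$, and we erase. If f passes it, choose in each class the most frequent new intruder's estimate among the witnesses. This is a legal pass, and it keeps at least $\lambda^h/M\ge\lambda^{h-1}$ witnesses per class.

*Indexed challenge $(p,a,T)$.* Let $\lambda^h/2$ witnesses of $p=(x,y)$ execute a consecutively. If $p\notin T$, let the rest of the class execute a afterwards. Let w be the projection on Γ of the output produced meanwhile.

By $\Phi_k$, at least $\lambda^h/(2(k+1))=M\lambda^{h-1}$ of the chosen witnesses have their event passed. At the end, at least $\lambda^{h-1}$ of these share an intruder's estimate $y'$, and $y\overset{w,a}{\Rightarrow}y'$. Put all moved copies in class $(\delta(x,a),y')$.

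Each class in T has at least $\lambda^h/2$ unmoved witnesses. Choosing their most frequent new estimate gives $T\overset{w}{\Rightarrow}T'$, with at least $\lambda^{h-1}$ witnesses per class. Thus we have a legal pass to an $(h-1)$-represented set.

The index h falls only on passes. Consecutive erasures in the game are consecutive erasures of f. The editor therefore respects the bound until it has made H passes, which proves (ii). The last two assertions follow from (i) and (ii). ■

Theorem 2 gives a sound and complete test for the existence of one bound valid at all sizes. It excludes growth such as $\log n$. It also shows that whenever one bound can be met at all sizes, it can be met without ever erasing an indexed event.

### B. Bounded synchronization

The templates have *bounded synchronization* if, for some B, every string of $L(\mathcal G^1)$ contains at most B global events. By projection, the same B works for every $\mathcal G^n$. This class includes independent copies and all terminating systems. It allows arbitrary cycles of indexed events between synchronizations.

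A *zone* is a strongly connected component of a template observer restricted to indexed events. The zone of x is $[x]$. An *exit* is an indexed transition between different zones.

Fix an integer $g\ge0$. A *class* is now a triple $(C,y,j)$, where C is a zone, y is an intruder's estimate of the same template, and $0\le j\le g$. Informally, it stands for a population of order $(k+1)^j$. A *graded support* is a set of classes. The relation $\overset{w}{\Rightarrow}$ extends to graded supports by changing only the estimates y.

Let $\mathcal W$ be a family of graded supports. Write $\mathrm{Pass}_{\mathcal W}(S,y,a,C',j')$ if there are w, $S'$ and $y'$ with

$$S\overset{w}{\Rightarrow}S',\qquad y\overset{w,a}{\Rightarrow}y',\qquad S'\cup\{(C',y',j')\}\in\mathcal W.$$

A *γ-cover* of S is a set R of triples $(x,y,j)$, each with $([x],y,j)\in S$ and γ enabled at x, such that every zone in S can reach some x occurring in R by indexed events.

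**Definition 5.** A graded support S is *valid for* $\mathcal W$ if the following conditions hold.

- **(C1)** For $(C,y,j)\in S$, call a *good* if $\mathrm{Pass}_{\mathcal W}(S,y,a,C,j)$. If $j\ge1$, every indexed transition inside C has a good label. If $j=0$, every cycle of indexed transitions inside C has a good label.
- **(C2)** For $(C,y,j)\in S$ and every exit from C to $C'$ with label a, we have $S\cup\{(C',y,j)\}\in\mathcal W$. If $j\ge1$, we also have $\mathrm{Pass}_{\mathcal W}(S,y,a,C',j-1)$.
- **(C3)** For every $\gamma\in\Gamma$ and every γ-cover R of S, the set $R\gamma=\{([\delta(x,\gamma)],y,j):(x,y,j)\in R\}$ belongs to $\mathcal W$.

Let $\mathcal W_0$ contain all graded supports, and let $\mathcal W_{h+1}$ contain those valid for $\mathcal W_h$. Validity is monotone in $\mathcal W$. The sequence therefore decreases to a computable limit $\mathcal W_*$ within $2^{M(g+1)}$ steps.

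Let $S^g$ consist of the classes $([x],y,g)$ for the initial positions $(x,y)$. Call g *winning* if $S^g\in\mathcal W_*$. Constants below depend only on the templates and g.

**Proposition 2.** Under bounded synchronization, if g is winning, then $\kappa(n)=O(n^{1/(g+1)})$.

*Proof:* Put $b=\lceil n^{1/(g+1)}\rceil$. The edit function stores a graded support $S\in\mathcal W_*$, initially $S^g$. For each copy i, it stores the position $(x_i,y_i)$ and a level $j_i$, initially g. It maintains two invariants:

- $([x_i],y_i,j_i)\in S$ for every copy i.
- Every zone in S can reach some $x_i$ by indexed events.

Erasures output nothing. A pass realizes the relevant predicate Pass: it moves the executing copy to $y'$, moves the other copies along $S\overset{w}{\Rightarrow}S'$, and stores the resulting graded support. The decisions are as follows.

1. An indexed event inside a zone is passed if it is good for the class of the copy. Otherwise it is erased and S is unchanged. By (C1), this erasure happens only at level 0.
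2. At each level $j\ge1$, every b-th exit, counted over all copies, is passed using (C2). That copy moves to level $j-1$. All other exits, including those at level 0, are erased, and the new class $(C',y,j)$ is added to S.
3. A global event γ is erased. The current triples $(x_i,y_i,j_i)$ form a γ-cover R, and S is replaced by $R\gamma$.

Each step preserves both invariants and membership in $\mathcal W_*$. We obtain a privately safe relaxed edit function.

A copy makes at most $E=M(B+1)$ exits in total. If $N_j$ copies ever have level j, then $N_{j-1}\le EN_j/b$. Hence

$$N_0\le rn(E/b)^g=O(b).$$

Consider a burst. It has at most B global events and fewer than b exits at each positive level. All its other events belong to copies at level 0.

Within the burst, S can only grow between global events. Removing the global events and the events that change S therefore leaves $O(1)$ segments, on each of which S and all intruder's estimates are constant. In one segment, a copy at level 0 makes fewer than M steps. Otherwise it would traverse a cycle inside a zone, and by (C1) some event on that cycle would have been passed. The burst thus has length $O(b+N_0)=O(b)$, and Lemma 1 completes the proof. ■

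**Proposition 3.** If g is not winning, there is a constant A such that $\kappa(n)\le k<\infty$ implies $n<A(k+1)^g$.

*Proof:* Fix a privately safe edit function for $\mathcal G^n$ satisfying $\Phi_k$, and put $\lambda=4M^2$. Say now that an execution *h-represents* a graded support S if, for some $w_0\in\Gamma^*$:

- Each $(C,y,j)\in S$ has at least $\lambda^h(k+1)^j$ witnesses i, with $x_i\in C$ and $y\overset{w_0}{\Rightarrow}y_i$. The witness sets are pairwise disjoint.
- Every copy can reach a zone of S by indexed events.

If the execution is extended, the relations $y\overset{w_0}{\Rightarrow}y_i$ remain true after appending the global events of the new output to $w_0$. Call the extended string w.

We prove by induction on h that every h-represented S belongs to $\mathcal W_h$. This suffices. With $H=2^{M(g+1)}$ and $A=\lambda^H$, the empty execution H-represents $S^g$ whenever $n\ge A(k+1)^g$, and g would then be winning.

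The case $h=0$ is trivial. Let $h\ge1$, fix $(C,y,j)\in S$, and choose a set J of its witnesses with

$$|J|=\tfrac12\lambda^h(k+1)^j=2M^2\lambda^{h-1}(k+1)^j.$$

We use the following observation.

(∗) Suppose that the execution is extended by indexed events of J, and all copies of J end in a zone $C'$. If at least $M\lambda^{h-1}(k+1)^{j'}$ of them have an occurrence of a passed in the extension, then $\mathrm{Pass}_{\mathcal W_{h-1}}(S,y,a,C',j')$ holds.

To see this, let $y'$ be the most frequent final intruder's estimate among those copies. Then $y\overset{w,a}{\Rightarrow}y'$. In each class of S, choose the most frequent final estimate among the witnesses outside J. This gives $S\overset{w}{\Rightarrow}S'$. Each choice retains at least a fraction $1/M$ of the copies considered. The extension therefore $(h-1)$-represents $S'\cup\{(C',y',j')\}$, with the empty string in place of $w_0$. The induction hypothesis gives (∗).

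We now check the three conditions. Each check starts from the given execution.

*(C1) with $j\ge1$.* Fix a transition inside C with label a. As long as J contains $k+1$ copies for which no a has been passed in the extension, move them within C to the source of this transition and let them take it consecutively. At least one is passed. Eventually at most k such copies remain. Since $k\le|J|/2$, observation (∗) applies with $C'=C$ and $j'=j$.

*(C1) with $j=0$.* It suffices to consider a simple cycle, which has at most M labels. Move each copy of J to the cycle and let it take $k+1$ consecutive steps along it. Each copy has some label passed. One label is therefore passed for at least $|J|/M\ge M\lambda^{h-1}$ copies, and it is good by (∗).

*(C2).* Move J within C to the source of the exit, and let its copies take the exit consecutively. Using w in place of $w_0$, the extension $(h-1)$-represents $S\cup\{(C',y,j)\}$, with J as the witnesses of the new class. This support belongs to $\mathcal W_{h-1}$ by induction. If $j\ge1$, at least $|J|/(k+1)$ of the exits are passed, and (∗) applies with $j'=j-1$.

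*(C3).* Let R be a γ-cover. A class $(C,y,j)$ gives rise to at most M triples $(x,y,j)\in R$. Assign to each triple its own $\lambda^{h-1}(k+1)^j$ witnesses of that class, and move them within C to x. Every other copy can reach a zone of S, and hence a state occurring in R. Move it there. Now γ is enabled in all copies. After γ, the execution $(h-1)$-represents $R\gamma$, using w in place of $w_0$. Hence $R\gamma\in\mathcal W_{h-1}$.

Thus S is valid for $\mathcal W_{h-1}$, that is, $S\in\mathcal W_h$. ■

**Theorem 3.** For templates with bounded synchronization, exactly one of the following holds:

1. $\kappa(n)$ equals a finite constant for all large n.
2. $\kappa(n)=\Theta(n^{1/d})$ for an integer d with $1\le d\le2^M$.
3. $\kappa(n)=\infty$ for all large n.

The case and the integer d are computable. In the first two cases, one finite structure computed from the templates yields edit functions of optimal order in n.

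*Proof:* If $\kappa_\infty<\infty$, Theorem 2 gives the first case. Otherwise $\kappa(n)=\Omega(n^{1/2^M})$, so by Proposition 2 the integer $g=2^M$ is not winning. Let d be the least nonnegative integer that is not winning.

If $d=0$, Proposition 3 gives $\kappa(n)=\infty$ for all $n\ge A$. If $d\ge1$, Proposition 3 gives $\kappa(n)=\Omega(n^{1/d})$. Proposition 2, applied with $g=d-1$, gives edit functions with bound $O(n^{1/d})$. ■

By Example 2, every integer $d\ge1$ occurs.

### C. Recurrent synchronization

The hypothesis of Theorem 3 cannot be omitted.

**Proposition 4.** There is a deterministic, fully observable template with $\kappa(n)=\Theta(n^{2/3})$.

*Proof:* The indexed events are $a,e,z,t$, and the global events are $\alpha,\beta,\gamma,\rho$. From the initial state, α leads to state 0. The string βα leads, through one intermediate state, to the state *clean*. The secret states are $0,\dots,5$. The remaining transitions are given in the table.

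| State | a | e | z | t | γ | ρ |
|---|---|---|---|---|---|---|
| 0 | 1 | 2 | 4 | – | 0 | – |
| 1 | – | – | – | – | 0 | – |
| 2 | – | – | – | 5 | 3 | – |
| 3 | – | – | – | 5 | 4 | – |
| 4 | – | – | – | – | 4 | – |
| 5 | – | – | – | 5 | – | – |
| clean | dirty | armed | clean | – | clean | clean |
| dirty | dirty | armed | – | – | dirty | clean |
| armed | – | – | – | armed | armed | broken |
| broken | – | – | – | – | broken | broken |

Executions starting with β need no editing. After an initial α, the true states are the numbered ones. Once βα has been output, the intruder's estimates are the named ones. A copy is a *guard* if it is armed and its true state is 2, 3 or 5. The occurrences of γ divide an execution into *rounds*.

*Upper bound.* Put $b=\lceil n^{2/3}\rceil$, and use the following relaxed edit function.

- On α, output βα. Always pass γ.
- Always pass t, inserting e first if the copy is not armed.
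- Pass every b-th a and every b-th e, counted over all copies. Erase the others.
- Pass z if the copy is clean. Erase it otherwise.
- After each event, append ρ if there is no guard.

Copies in true states 0 and 1 are always clean or dirty. Only copies in true state 4 can become broken. Hence all outputs are safe.

At most $n/b$ genuine occurrences of e are passed, and each creates a guard for at most two rounds. An occurrence of t blocks γ forever, so guards created by t appear only in the last round. Guards are thus present in at most $2n/b+1$ rounds. Each round contains at most $n/b+1$ passes of a.

A copy executes z at most once. That event is erased only if an a of the same copy was passed while a guard was present. So at most $(2n/b+1)(n/b+1)=O(b)$ occurrences of z are erased. A burst also has fewer than b occurrences each of a and e. Its length is $O(b)$.

*Lower bound.* Suppose that a privately safe edit function satisfies $\Phi_k$. No copy can be broken while its true state is 2, 3 or 5, because it could then execute $t^{k+1}$ with no possible pass.

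Put $u=\lceil\sqrt{k+1}\,\rceil$, and assume $n\ge(2u+1)(k+1)$. Reserve $(u+1)(k+1)$ copies as workers. Call a worker *marked* once one of its a events has been passed. Execute α, and repeat the following round while fewer than $k+1$ workers are marked.

1. Let $k+1$ unused non-workers execute e consecutively. At least one becomes a guard.
2. Let $u(k+1)$ unmarked workers execute a consecutively. At least u become marked.
3. Execute γ.

There are at most u rounds, so the supply of non-workers suffices. The guard created in one round stays in true state 3 until the end of the next round. Consequently, ρ cannot be output at any step after the first passed e.

At the end, $k+1$ marked workers are in true state 0. None is clean, since only ρ restores that estimate. Let them execute z consecutively. Passing any of these events requires ρ, which would break the last guard. This contradicts $\Phi_k$. Hence $n<(2u+1)(k+1)=O((k+1)^{3/2})$. ■

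## VI. CONCLUSION

This paper studied how a bound on consecutive erasures behaves under composition, for privately safe edit functions. For independent components, one integer per component determines the least bound up to a factor depending only on the local observer sizes, and a common counter provides enough coordination to attain it. For replicated systems with editable global events, a finite game gives sound and complete synthesis for bounds that must hold at every size. Under bounded synchronization, the only finite unbounded growth rates are $n^{1/d}$.

With recurrent synchronization, unbounded growth is still at least a power of n, but other exponents occur. We have not classified those rates. The case of an intruder who knows the edit function is also not covered.
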